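# A Square Law for Byzantine-Resilient Gradient Computation on Coded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact gradient computation by $n$ workers, of which $s$ may be malicious and $h=n-s$ are honest. Byzantine-resilient gradient coding stores $s+1$ copies of the data, whereas an erasure code needs only $n/h$. We determine how much communication it costs to close this gap up to a constant factor. The workers store arbitrary linear encodings and may talk to each other, while the load of the main node is sublinear in the size of the dataset. Take any generalized linear model with a polynomial loss of degree $t$, and a storage factor $\sigma n/h$ with $2\le\sigma<t-1$. For large $h$, $n/h$ and field size, we show that $\Theta((n/h)^2)$ symbols per sample are necessary and sufficient for zero-error recovery. Three symbols per sample suffice if the $s$ workers are merely absent, and the cost drops to zero at $\sigma=t$. The converse covers interactive protocols with arbitrary nonlinear messages. For $t>h$, it also shows that no linear encoding beats $s+1$ copies with sublinear communication. The matching scheme applies to every arithmetic circuit and every $s<n$.

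## I. Introduction

Consider a main node that trains a model by gradient descent and has the gradients computed by $n$ workers. Up to $s$ workers are controlled by an adversary, and the main node must nevertheless obtain the exact gradient.

Gradient coding [1] tolerates $s$ stragglers by giving each sample to $s+1$ workers. DRACO [2] tolerates $s$ malicious workers with $2s+1$ copies. Hofmeister, Maßny, Yaakobi and Bitar [3], [4] brought this back to $s+1$ by letting the main node question the workers and compute a few gradients itself. Their approach has been extended to general data assignments, with an optimal number of local computations for large datasets [5]–[7]. All these schemes store uncoded samples, so their redundancy grows with the number of malicious workers. If 900 of 1000 workers may be malicious, they store 901 copies. Ten coded copies would already let the honest workers determine the data.

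Coded data is used in Lagrange coded computing [8]. It evaluates a polynomial of degree $D$ with a $1/k$ fraction of the data per worker if $n\ge D(k-1)+2s+1$. The term $2s$ can be reduced by randomized checks [9] or by list decoding with side information [10]. Interactive proofs [11] and supervised distributed computing [12] do without an honest majority, but accept an error probability or assume a verification procedure. For high degrees, the workers can re-encode intermediate results among themselves, as in secure and fault-tolerant computation with an honest majority [13]–[15].

None of these works determines the communication that coded data makes unavoidable. The converse in [8] concerns one-shot schemes, and those in [3], [4], [6] concern uncoded data. The quadratic bound for Byzantine agreement [16] counts messages and does not grow with the dataset.

In this work, we keep the zero-error requirement and the omniscient adversary of [3], and we allow coded data and links between the workers. We prove that, at storage within a constant factor of the minimum, the traffic per sample scales as the *square* of $n/(n-s)$ once the degree of the loss exceeds that factor by more than one. We also prove that the replication $s+1$ of [3] remains optimal under linear coding if the degree is large and the communication must stay light.

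The converse is our main contribution. It uses a simulation argument in the style of [17], followed by the repeated Cauchy–Schwarz method of [18], [19]. The difficulty is that the stored encodings overlap arbitrarily, so that half of the honest workers may already know the whole dataset. We handle this by extracting, from any linear encoding, many data positions that each of several groups of workers is far from knowing. The construction combines known tools: packed evaluation and degree reduction [13]–[15], dispute control [20], and the matches of [3] in the parity-check form of [7]. We let a match descend through a circuit, as in Karchmer–Wigderson games [21].

## II. Problem Setting

We write $[a]=\{1,\dots,a\}$ and use calligraphic letters for sets. There are $n$ workers $W_1,\dots,W_n$, at most $s$ of them malicious, with $1\le s<n$. We put
$$h=n-s,\qquad \lambda=n/h .$$
A *symbol* is an element of the prime field $\mathbb F=\mathbb F_q$, where $q\ge n$.

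The dataset $\mathbf x\in\mathbb F^{p\times d}$ consists of samples $\mathbf x_1,\dots,\mathbf x_p\in\mathbb F^d$. We call the elements of $[p]\times[d]$ *positions*. We consider one iteration of gradient descent, in which all nodes know the parameter vector $\boldsymbol\theta\in\mathbb F^d$. The main node must output the full gradient $\mathbf g=\sum_{i\in[p]}\nabla\ell(\boldsymbol\theta,\mathbf x_i)$.

Our construction applies to any per-sample gradient given by an arithmetic circuit. Our lower bounds hold for every *generalized linear model of degree $t$*, that is,
$$\ell(\boldsymbol\theta,\mathbf x_i)=\varphi(\langle\boldsymbol\theta,\mathbf x_i\rangle),\qquad \mathbf g=\sum_{i\in[p]}\varphi'(\langle\boldsymbol\theta,\mathbf x_i\rangle)\,\mathbf x_i, \tag{1}$$
where $\varphi$ is a polynomial over $\mathbb F$ of degree $t$ with $2\le t<q$.

The network is synchronous, and every two nodes share an authenticated link. The adversary knows the data and all messages, and it is computationally unbounded. A missing message is read as zeros.

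## III. Byzantine-Resilient Gradient Coding on Coded Data

We illustrate the problem with a small game before defining the framework.

### A. How to Catch Liars Who All Hold Different Numbers?

**Example 1.** Six players, up to three of whom lie, help a referee to find $a^2+b^2$. The numbers $a$ and $b$ are in envelopes. Player $j$ knows only $P(j)$, where $P$ is the line with $P(1)=a$ and $P(2)=b$. This takes three stored symbols per number, whereas replication takes four.

The referee asks for the values $P(j)^2$. Three honest reports determine a parabola, so if all six reports lie on one, it is $P^2$. Otherwise he asks for the values $P(j)$. If these lie on a line, it is $P$, and squaring it exposes a liar. If they do not, opening the envelopes exposes one.

This fails for $a^4+b^4$, because three honest reports do not determine a quartic. The players can repair it by talking to each other, so as to replace $P^2$ by the line through $(1,a^2)$ and $(2,b^2)$. However, whatever a player hears from a liar may be fabricated.

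The last observation is the source of the square. Only links between two honest workers constrain the adversary. By choosing the honest workers at random, it leaves about a fraction $(h/n)^2$ of the traffic on such links.

### B. The Framework

**Definition 1 (Coded $s$-BGC scheme).** A coded Byzantine-resilient gradient coding scheme consists of the following.

- **Linear encodings** $L_j:\mathbb F^{p\times d}\to\mathbb F^{r_j}$, chosen independently of $\boldsymbol\theta$. Worker $W_j$ stores $L_j\mathbf x$.
- A deterministic **multi-round protocol**. In each round, the main node may read symbols of $\mathbf x$ and broadcast an announcement. The workers then send messages to each other and to the main node. The messages of an honest worker are arbitrary functions of $\boldsymbol\theta$, its stored data, and everything it has received.
- A **decoding function**, which the main node applies when it stops.

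The *view* of the main node is the sequence of symbols it has read or received. Its actions and its output depend only on $\boldsymbol\theta$ and its view. The output must equal $\mathbf g$ for all $\mathbf x$ and $\boldsymbol\theta$ and for every behavior of at most $s$ malicious workers.

As usual in communication complexity, silence carries no free information. The length of a message is determined by $\boldsymbol\theta$, the announcements, and the earlier messages on the same link.

The schemes of [3] are the special case in which each $L_j$ selects samples and the workers do not talk to each other. A local gradient computation amounts to reading one sample.

### C. Figures of Merit

**Definition 2.** The **storage factor** is $\rho=\frac1{pd}\sum_j r_j$. The **main-node load** $\kappa$ is the maximum length of the view. The **peer traffic** $T$ is the maximum total number of symbols sent between workers.

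For uncoded data, $\rho$ is the replication factor. Announcements, computation and working memory are free, which only strengthens the lower bounds.

Fix $n,s,q,d$ and the loss. The *optimal traffic per sample* $\tau^*(\rho)$ is the infimum of $\liminf T/p$ over all sequences of schemes with $p\to\infty$, storage factor at most $\rho$, and $\kappa/p\to0$. The scheme of [3], run on $s+1$ workers, shows that $\tau^*(s+1)=0$.

## IV. Bounds and Code Constructions

Our bounds and our construction combine into the following result.

**Theorem 1 (Square law).** *Let $2\le\sigma<t-1$. There is a constant $C$, depending only on $t$ and $\sigma$, with the following property. If $h,\lambda,q\ge C$, then every generalized linear model of degree $t$, in every dimension $d$, satisfies*
$$\frac1C\Big(\frac n{n-s}\Big)^2\;\le\;\tau^*(\sigma\lambda)\;\le\;4t\Big(\frac n{n-s}\Big)^2 .$$
*In contrast, $\tau^*(t\lambda)=0$.*

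The proof is completed at the end of Section IV-C.

### A. Symmetrization Attack for Bounds

The attack places every honest worker in a fault-free execution of its own. Fix $\boldsymbol\theta$ and a set $\mathcal H\subseteq[n]$ with $|\mathcal H|\ge h$. Run the protocol on $\mathbf x$ with all workers honest. The *$\mathcal H$-record* of $\mathbf x$ is the view of the main node, followed by the transcripts of the links with both ends in $\mathcal H$, in a fixed order.

**Lemma 1.** *Let $\mathcal X\neq\emptyset$ be the set of datasets with a given $\mathcal H$-record. Let $\mathcal R\supseteq\mathcal X$ be the set of all datasets $\mathbf y$ such that*

1. *$\mathbf y$ agrees with the data symbols that the main node reads in this record, and*
2. *$L_j\mathbf y\in L_j\mathcal X$ for every $j\in\mathcal H$.*

*Then the full gradient is constant on $\mathcal R$.*

*Proof.* Let the true dataset be $\mathbf y\in\mathcal R$. For each $j\in\mathcal H$, choose $\mathbf x^{(j)}\in\mathcal X$ with $L_j\mathbf x^{(j)}=L_j\mathbf y$. The adversary corrupts the at most $s$ workers outside $\mathcal H$. To $W_j$, they send what they would send in the fault-free execution on $\mathbf x^{(j)}$. To the main node, they send what the record prescribes.

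We claim that each $W_j$ with $j\in\mathcal H$ sees exactly what it sees in the execution on $\mathbf x^{(j)}$, and that the view of the main node follows the record. This holds initially. Suppose it holds before some round. By condition 1, the reads return the recorded values, so the announcement is the same as in every execution on $\mathcal X$. Each honest $W_j$ then sends its messages from the execution on $\mathbf x^{(j)}$. Those addressed to the main node or to another honest $W_{j'}$ are part of the record. In particular, they equal the corresponding messages in the execution on $\mathbf x^{(j')}$. This proves the claim by induction.

The output is therefore the same for all $\mathbf y\in\mathcal R$, and it must be correct for each of them. ∎

### B. Fundamental Limits

We first define which positions a group of workers almost knows. For $\mathcal G\subseteq[n]$, let $V_{\mathcal G}=\bigcap_{j\in\mathcal G}\ker L_j$ be the space of data changes that the group cannot see. For a set $\mathcal B$ of positions, let $\operatorname{rk}_{\mathcal G}(\mathcal B)$ be the dimension of the projection of $V_{\mathcal G}$ onto $\mathcal B$.

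Fix $0<\varepsilon\le1/4$. For each $\mathcal G$, fix a set of positions $\mathcal K(\mathcal G)$ that maximizes $\varepsilon|\mathcal K|-\operatorname{rk}_{\mathcal G}(\mathcal K)$. It has two properties:
$$|\mathcal K(\mathcal G)|\le\frac1{1-\varepsilon}\sum_{j\in\mathcal G}r_j, \tag{2}$$
$$\operatorname{rk}_{\mathcal G}(\mathcal B)\ge\varepsilon|\mathcal B|\quad\text{whenever }\mathcal B\cap\mathcal K(\mathcal G)=\emptyset . \tag{3}$$

For (2), comparison with the empty set gives $\operatorname{rk}_{\mathcal G}(\mathcal K)\le\varepsilon|\mathcal K|$. On the other hand, $\operatorname{rk}_{\mathcal G}(\mathcal K)\ge|\mathcal K|-\operatorname{codim}V_{\mathcal G}\ge|\mathcal K|-\sum_{j\in\mathcal G}r_j$. For (3), subadditivity and maximality give $\operatorname{rk}_{\mathcal G}(\mathcal B)\ge\operatorname{rk}_{\mathcal G}(\mathcal K\cup\mathcal B)-\operatorname{rk}_{\mathcal G}(\mathcal K)\ge\varepsilon|\mathcal B|$.

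Now consider the fault-free execution on a uniformly random dataset, with $\boldsymbol\theta$ an independent, uniformly random standard basis vector. Let $T_{jj'}$ be the expected number of symbols exchanged between $W_j$ and $W_{j'}$. Let $T(\mathcal H)$ be the sum of $T_{jj'}$ over the unordered pairs in $\mathcal H$, so that $T([n])\le T$.

**Lemma 2.** *Consider a scheme for a generalized linear model of degree $t$, with $q\ge t^{2/\varepsilon}$. Let $\mathcal H=\mathcal H_1\cup\dots\cup\mathcal H_m$, where $1\le m<t$ and $|\mathcal H|\ge h$. The groups may overlap or be empty. Let $\mathcal U$ be the set of positions outside $\bigcup_a\mathcal K(\mathcal H_a)$. Then*
$$\kappa+T(\mathcal H)\ge\frac{\varepsilon}{2^{m+1}}\cdot\frac{|\mathcal U|}{d}.$$

*Proof.* See Appendix A. ∎

**Theorem 2 (Lower bound on $\kappa$ and $T$).** *Consider a scheme for a generalized linear model of degree $t$ with $\rho\le\sigma\lambda$, where $\sigma\ge1$.*

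*(a) If $\sigma<t-1$, there is a constant $C=C(t,\sigma)$ such that $\kappa+T/\lambda^2\ge p/C$ whenever $h,\lambda,q\ge C$.*

*(b) Let $m=\lceil12\sigma\rceil$. If $t>m$, $\lambda\ge2$, $h\ge5(m+1)$ and $q\ge t^8$, then*
$$\kappa+16\,T/\lambda^2\ge4^{-m-2}\,p .$$

*Proof.* We first derive one inequality for general $m<t$, $\varepsilon$ and $\pi\in(0,1)$, assuming $\pi\rho<1-\varepsilon$ and $q\ge t^{2/\varepsilon}$. Put each worker into each of $m$ groups independently with probability $\pi$. Each worker then belongs to the union $\mathcal H$ independently with probability $\mu=1-(1-\pi)^m\le m\pi$. Hence $\mathbb E\,T(\mathcal H)\le\mu^2T$.

For a position $e$, let $\pi_e=\Pr[e\in\mathcal K(\mathcal H_1)]$. By (2), the average of $\pi_e$ over all positions is at most $\pi\rho/(1-\varepsilon)$. The groups are independent and identically distributed, so convexity gives
$$\mathbb E|\mathcal U|=\sum_e(1-\pi_e)^m\ge pd\Big(1-\frac{\pi\rho}{1-\varepsilon}\Big)^m .$$

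For every outcome we have
$$\kappa+T(\mathcal H)\ge\varepsilon2^{-m-1}\big(|\mathcal U|/d-p\cdot\mathbf 1[|\mathcal H|<h]\big).$$
Indeed, this is Lemma 2 if $|\mathcal H|\ge h$, and otherwise the right side is not positive. Taking expectations yields
$$\kappa+\mu^2T\ge\frac{\varepsilon p}{2^{m+1}}\left[\Big(1-\frac{\pi\rho}{1-\varepsilon}\Big)^m-\Pr[\operatorname{Bin}(n,\mu)<h]\right]. \tag{4}$$

(a) Take $m=t-1$. Since $\sigma<m$, we can choose $\varepsilon\le1/4$ such that
$$\beta:=\frac{(1+3\varepsilon)\sigma}{(1-\varepsilon)m}<1 .$$
Let $z=(1-\beta)^m$ and $\pi=(1+3\varepsilon)/(m\lambda)$. Suppose that $\lambda\ge2/\varepsilon$, $h\ge1/(\varepsilon^2z)$ and $q\ge t^{2/\varepsilon}$. Then $\mu\le m\pi\le2/\lambda$, and
$$\mu\ge m\pi-(m\pi)^2/2\ge(1+2\varepsilon)/\lambda .$$
By Chebyshev's inequality, the probability in (4) is at most $2h/(2\varepsilon h)^2\le z/2$. The first term in the bracket is at least $z$. Thus $\kappa+4T/\lambda^2\ge\varepsilon z2^{-m-2}p$, which proves (a).

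(b) Take $\varepsilon=1/4$ and $\pi=4/(m\lambda)$. Then $\pi\rho/(1-\varepsilon)\le4/9$, so the first term in the bracket is at least $2^{-m}$. We have $\mu\le4/\lambda$. By concavity and $\lambda\ge2$,
$$\mu\ge1-e^{-4/\lambda}\ge2(1-e^{-2})/\lambda\ge1.7/\lambda .$$
By the Chernoff bound, the probability in (4) is at most
$$\exp\Big(-\frac{(\mu n-h)^2}{2\mu n}\Big)\le e^{-h/7}\le2^{-m-1}.$$
Substituting into (4) proves (b). ∎

With groups of size one, the same lemma locates the storage at which light communication becomes possible for losses of large degree.

**Theorem 3 (Lower bound on $\rho$ for light communication).** *Consider a generalized linear model of degree $t>h$, and let $\rho<s+1$. If $q$ is sufficiently large in terms of $t$ and $\rho/(s+1)$, then $\tau^*(\rho)>0$.*

*Proof.* Choose $\varepsilon\le1/4$ such that $\eta:=1-\frac{\rho}{(1-\varepsilon)(s+1)}>0$, and let $q\ge t^{2/\varepsilon}$. By (2), at most $(1-\eta)pd$ positions lie in $s+1$ or more of the sets $\mathcal K(\{j\})$. Each remaining position avoids the sets of some $h$ workers. Hence there is one set $\mathcal H$ of $h$ workers whose sets are all avoided by at least $\eta2^{-n}pd$ positions. Lemma 2 with $h$ singleton groups gives $\kappa+T\ge\varepsilon\eta2^{-n-h-1}p$. ∎

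### C. Construction of a Coded $s$-BGC Scheme

We describe the per-sample gradient by a circuit. Its leaves are the entries of the sample and constants, which include the entries of $\boldsymbol\theta$. Its gates are binary additions, binary multiplications, and unary *refresh* gates, which compute the identity.

Each node has a *formal degree*. Constants have degree 0, and data leaves and refresh gates have degree 1. An addition takes the maximum of the degrees of its inputs, and a multiplication takes their sum. Any circuit can be brought to formal degree at most 2 by placing a refresh gate after every multiplication.

**Theorem 4.** *Suppose that the circuit has $S$ nodes, depth $\Delta$, $M$ refresh gates, and formal degrees at most $D$, where $D\ge1$. Let $k$ divide $p$ and satisfy*
$$n\ge D(k-1)+s+1 .$$
*The scheme below is a coded $s$-BGC scheme in which each worker stores $p/k$ coded samples, and*
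$$\rho=\frac nk,\qquad T\le2n^2M\Big\lceil\frac p{kh}\Big\rceil,\qquad \kappa\le nd+O\big(sn(n+\Delta+\log(pS))\big).$$

*Proof.* See Appendix B. ∎

**Words.** Fix distinct $\alpha_1,\dots,\alpha_n\in\mathbb F$. Let $\mathcal C$ be the Reed–Solomon code of evaluations at these points of polynomials of degree less than $h$. Split the samples into batches of $k$. To each batch and circuit node we attach a *word* in $\mathcal C$, whose $j$-th entry is to be held by $W_j$.

- A data leaf has the word of the polynomial of degree less than $k$ that takes the batch's $k$ data symbols at $\alpha_1,\dots,\alpha_k$. These words define the encodings $L_j$.
- A constant has the constant word.
- Additions and multiplications act entry by entry.
- A refresh gate applies a linear map $\Phi:\mathcal C\to\mathcal C$. It sends a word to the word of degree less than $k$ with the same first $k$ entries.

For each of the $d$ outputs, the workers add up the words of all batches along a balanced binary tree. The partial sums are words as well, and we call the roots the *output words*.

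**Exchanges.** The workers evaluate the circuit in order of depth, and only refresh gates require communication. The words to be refreshed at a given depth are split into blocks $\mathbf w_1,\dots,\mathbf w_h$, padded with zero words. Let $\mathbf G\in\mathbb F^{h\times n}$ generate $\mathcal C$, and define the $n\times n$ matrices
$$\mathbf U_{i,j}=\sum_{b\in[h]}\mathbf G_{b,i}\,(\mathbf w_b)_j,\qquad \mathbf U'_{i,j}=\sum_{b\in[h]}\mathbf G_{b,i}\,\Phi(\mathbf w_b)_j .$$
All rows and columns of both matrices lie in $\mathcal C$. Moreover, $\Phi$ maps row $i$ of $\mathbf U$ to row $i$ of $\mathbf U'$. An exchange has two steps.

1. Each $W_j$ computes column $j$ of $\mathbf U$ and sends $\mathbf U_{i,j}$ to $W_i$. Thus $W_i$ receives row $i$ of $\mathbf U$.
2. Each $W_i$ applies $\Phi$ to its row and sends $\mathbf U'_{i,j}$ to $W_j$. Thus $W_j$ receives column $j$ of $\mathbf U'$, from which it solves for $\Phi(\mathbf w_1)_j,\dots,\Phi(\mathbf w_h)_j$.

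We also call the transmitted rows and columns words. In each of them, every worker is responsible for one entry.

**Matches.** A vector with some entries erased is *consistent* if its remaining entries agree with a codeword of $\mathcal C$. The *parents* of a gate word or a partial sum are the words of its inputs. The parents of a transmitted row or column are $\mathbf w_1,\dots,\mathbf w_h$. Every word other than a leaf is a known function of its parents.

The main node keeps a set of active workers, initially all of them. It starts a match when the entries reported by the active workers for some word are inconsistent. It asks for their entries of all parents of this word. If the reports on some parent are inconsistent, it moves to that parent and repeats. Otherwise it decodes the parents and computes the current word itself. At a leaf, it computes the word by reading at most $k$ data symbols. Finally, it deactivates every worker whose report on the current word differs from the computed entry.

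To *resolve* a word, the main node runs matches from it until the reports of the remaining active workers are consistent, and then decodes them.

**Complaints.** A malicious worker may lie to a peer and tell the truth to the main node. Each worker therefore keeps its own blacklist and erases all entries received from workers on it.

After each step of the exchanges at a given depth, the main node polls the active workers. A polled worker either declares that all words it received are consistent, or complains by naming one that is not. Upon a complaint, the main node collects reports on the named word, resolves it, and announces it. The complainant blacklists all senders of wrong entries and is polled again. A worker that has complained $s$ times in total is no longer polled. When polling ends, each worker decodes its received words.

**Decoding.** Each worker sends its entries of the $d$ output words. The main node resolves each output word and returns the sum of its first $k$ entries.

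*Proof of Theorem 1.* The lower bound follows from Theorem 2(a). For the upper bounds, compute $u=\langle\boldsymbol\theta,\mathbf x_i\rangle$, evaluate $\varphi'(u)$ by Horner's rule, and multiply the result by each entry of $\mathbf x_i$.

With a refresh gate after each multiplication in Horner's rule, we have $D=2$ and $M\le t$. Theorem 4 with $k=\lceil h/2\rceil$ gives $\rho\le2\lambda$, $\kappa/p\to0$, and $\limsup T/p\le4t\lambda^2$. Without refresh gates, we have $D=t$ and $M=0$. Then $k=\lceil h/t\rceil$ gives $\rho\le t\lambda$ and $T=0$. ∎

### D. Discussion

The square is a cost of lying and does not arise from erasures. Suppose that $s$ workers are simply absent, and use the same storage with $k=\lceil h/2\rceil$. For each batch, $k$ workers send their entries of the word of $u$ to one worker. This worker evaluates $\varphi'$ on the $k$ decoded values and distributes a fresh encoding to the $h$ present workers. The traffic is at most $(k+h)/k\le3$ symbols per sample, for every $\lambda$.

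For $M=0$, Theorem 4 needs no links between workers. It then gives Lagrange coded computing its straggler threshold $n\ge D(k-1)+s+1$ against malicious workers, with zero error. The main node evaluates only one gate per match.

For a general circuit, take $D=2$. With fast polynomial interpolation, the workers perform $O(pS\lambda+pM\lambda^2\operatorname{polylog}n)$ field operations in total as $p\to\infty$. If any constant fraction of the workers is honest, the computational redundancy is thus polylogarithmic in $n$, compared with $s+1$ for replication.

The converse has three limitations. First, it assumes linear storage. Some restriction is necessary, because the $O(d^t)$ moments of degree at most $t$ of the data determine (1) for every $\boldsymbol\theta$. Second, it concerns schemes that never err on any dataset over $\mathbb F$. Third, its constant decays exponentially in $\sigma$. Under the hypotheses of Theorem 2(b), the bound is still $\lambda^{2-o(1)}$ for $\sigma=o(\log\lambda)$, but we do not determine $\tau^*$ over the whole range up to $\rho=s+1$.

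## V. Conclusion

We extended Byzantine-resilient gradient coding to coded data and communicating workers. For losses of large degree, every constant saving below storage $s+1$ requires communication linear in the size of the dataset. At storage within a constant factor of the minimum, the traffic per sample is of order $(n/(n-s))^2$. Open problems include the window $t-1\le\sigma<t$ and whether the square law persists for all $\rho\le s/2$.

## References

[1] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," ICML, 2017.

[2] L. Chen, H. Wang, Z. Charles, and D. Papailiopoulos, "DRACO: Byzantine-resilient distributed training via redundant gradients," ICML, 2018.

[3] C. Hofmeister, L. Maßny, E. Yaakobi, and R. Bitar, "Trading communication for computation in Byzantine-resilient gradient coding," ISIT, 2023. arXiv:2303.13231.

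[4] C. Hofmeister, L. Maßny, E. Yaakobi, and R. Bitar, "Byzantine-resilient gradient coding through local gradient computations," *IEEE Trans. Inf. Theory*, vol. 71, no. 4, 2025.

[5] S. Jain, L. Maßny, C. Hofmeister, E. Yaakobi, and R. Bitar, "Interactive Byzantine-resilient gradient coding for general data assignments," ISIT, 2024.

[6] A. Rajesh, N. Karamchandani, and V. M. Prabhakaran, "Byzantine-resilient distributed computation via task replication and local computations," ITW, 2025.

[7] A. Wüllner, C. Hofmeister, and L. Massny, "A unifying perspective on Byzantine-resilient gradient coding," arXiv:2612.48108.

[8] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," AISTATS, 2019.

[9] T. Tang, R. E. Ali, H. Hashemi, T. Gangwani, A. S. Avestimehr, and M. Annavaram, "Adaptive verifiable coded computing: Towards fast, secure and private distributed machine learning," IPDPS, 2022.

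[10] M. Soleymani, R. E. Ali, H. Mahdavifar, and A. S. Avestimehr, "List-decodable coded computing: Breaking the adversarial toleration barrier," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 3, 2021.

[11] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, "Delegating computation: Interactive proofs for muggles," STOC, 2008.

[12] J. Augustine, H. Hillebrandt, M. Kumar, C. Scheideler, and J. Werthmann, "Supervised distributed computing: Efficiency and robustness under a majority of adversarial workers," arXiv:2605.14784.

[13] M. Franklin and M. Yung, "Communication complexity of secure computation," STOC, 1992.

[14] D. A. Spielman, "Highly fault-tolerant parallel computation," FOCS, 1996.

[15] I. Damgård, Y. Ishai, and M. Krøigaard, "Perfectly secure multiparty computation and the computational overhead of cryptography," EUROCRYPT, 2010.

[16] D. Dolev and R. Reischuk, "Bounds on information exchange for Byzantine agreement," *J. ACM*, vol. 32, no. 1, 1985.

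[17] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, 1986.

[18] L. Babai, N. Nisan, and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. Syst. Sci.*, vol. 45, no. 2, 1992.

[19] W. T. Gowers, "A new proof of Szemerédi's theorem," *Geom. Funct. Anal.*, vol. 11, 2001.

[20] Z. Beerliová-Trubíniová and M. Hirt, "Efficient multi-party computation with dispute control," TCC, 2006.

[21] M. Karchmer and A. Wigderson, "Monotone circuits for connectivity require super-logarithmic depth," *SIAM J. Discrete Math.*, vol. 3, no. 2, 1990.

[22] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed. Cambridge University Press, 1997.

## Appendix

### A. Proof of Lemma 2

Let $\psi$ be a nontrivial additive character of $\mathbb F$. We use Weil's bound [22, Theorem 5.38]: a polynomial $P$ over the prime field $\mathbb F$ with $1\le\deg P<q$ satisfies
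$$\big|\mathbb E_{z\in\mathbb F}\,\psi(P(z))\big|\le(\deg P-1)\,q^{-1/2}. \tag{5}$$

For a complex function $u$ on $\mathbb F^{p\times d}$, put $\partial_{\mathbf v}u(\mathbf y)=u(\mathbf y+\mathbf v)\overline{u(\mathbf y)}$. The next inequality is the standard step from [18], [19]. All averages are uniform and independent.

**Lemma 3.** *Let $V_1,\dots,V_m$ be subspaces of $\mathbb F^{p\times d}$. For each $a$, let $b_a$ be a function with $|b_a|\le1$ that is invariant under translation by $V_a$. Then*
$$\Big|\mathbb E_{\mathbf y}\,u(\mathbf y)\prod_{a=1}^m b_a(\mathbf y)\Big|^{2^m}\le\mathbb E_{\mathbf v_1\in V_1,\dots,\mathbf v_m\in V_m}\big|\mathbb E_{\mathbf y}\,\partial_{\mathbf v_1}\cdots\partial_{\mathbf v_m}u(\mathbf y)\big| .$$

*Proof.* The case $m=0$ is trivial. For $m\ge1$, let $w=u\prod_{a<m}b_a$. The invariance of $b_m$ and the Cauchy–Schwarz inequality give
$$|\mathbb E\,wb_m|^2=\big|\mathbb E_{\mathbf y}\,b_m(\mathbf y)\,\mathbb E_{\mathbf v\in V_m}w(\mathbf y+\mathbf v)\big|^2\le\mathbb E_{\mathbf y}\big|\mathbb E_{\mathbf v\in V_m}w(\mathbf y+\mathbf v)\big|^2=\mathbb E_{\mathbf v\in V_m}\mathbb E_{\mathbf y}\,\partial_{\mathbf v}w(\mathbf y).$$
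Now $\partial_{\mathbf v}w=\partial_{\mathbf v}u\prod_{a<m}\partial_{\mathbf v}b_a$, and each $\partial_{\mathbf v}b_a$ is bounded by 1 and invariant under $V_a$. Take absolute values inside the average over $\mathbf v$ and raise to the power $2^{m-1}$. Jensen's inequality and the induction hypothesis finish the proof. ∎

Fix $\zeta\in[d]$, and let $\boldsymbol\theta$ be the $\zeta$-th standard basis vector. By (1), the $\zeta$-th entry of the full gradient of a dataset $\mathbf y$ is
$$F(\mathbf y)=\sum_{i\in[p]}f(\mathbf y_{i,\zeta}),\qquad f(z)=z\varphi'(z).$$
Since $q>t$, the polynomial $f$ has degree $t$. Let $\mathcal U_\zeta=\mathcal U\cap([p]\times\{\zeta\})$ and $V_a=V_{\mathcal H_a}$. We show that every $\mathcal H$-record is unlikely, and conclude that records are long.

*Step 1: From a record to a character sum.* Fix an $\mathcal H$-record, and let $\mathcal X$ and $\mathcal R$ be as in Lemma 1. Let $\delta$ be the density of $\mathcal R$ in $\mathbb F^{p\times d}$. Since $F$ is constant on $\mathcal R$,
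$$\delta=\big|\mathbb E_{\mathbf y}\,\psi(F(\mathbf y))\,\mathbf 1_{\mathcal R}(\mathbf y)\big| .$$

The indicator of condition 2 in Lemma 1 is $\prod_a b_a$, where
$$b_a(\mathbf y)=\prod_{j\in\mathcal H_a}\mathbf 1[L_j\mathbf y\in L_j\mathcal X]$$
is invariant under $V_a$. Condition 1 has the form $\mathbf y_{\mathcal I}=\mathbf c$ for a set $\mathcal I$ of positions. Its indicator is the average of $\psi(\langle\boldsymbol\xi,\mathbf y_{\mathcal I}-\mathbf c\rangle)$ over $\boldsymbol\xi\in\mathbb F^{\mathcal I}$.

Hence, for some $\boldsymbol\xi$, the function $u(\mathbf y)=\psi(F(\mathbf y)+\langle\boldsymbol\xi,\mathbf y_{\mathcal I}\rangle)$ satisfies $\delta\le|\mathbb E\,u\prod_a b_a|$. By Lemma 3,
$$\delta^{2^m}\le\mathbb E_{\mathbf v_1,\dots,\mathbf v_m}\big|\mathbb E_{\mathbf y}\,\partial_{\mathbf v_1}\cdots\partial_{\mathbf v_m}u(\mathbf y)\big| . \tag{6}$$

*Step 2: One factor per position.* The function $u$ is a product of functions of single positions. The inner average in (6) therefore factors over the positions, and every factor has modulus at most 1.

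Let $e\in\mathcal U_\zeta$, and suppose that $(\mathbf v_a)_e\ne0$ for all $a\in[m]$. The factor at $e$ is $\mathbb E_z\psi(P(z))$. Here $P$ arises from $f$ plus a linear term by taking $m$ finite differences with nonzero steps. Since $m<t<q$, each difference lowers the degree by exactly one, so $\deg P=t-m\ge1$. By (5), together with $t\le q^{\varepsilon/2}$ and $\varepsilon\le1/4$, this factor has modulus at most $tq^{-1/2}\le q^{-\varepsilon}$. Consequently,
$$\delta^{2^m}\le\mathbb E_{\mathbf v_1,\dots,\mathbf v_m}\prod_{e\in\mathcal U_\zeta}\Big(q^{-\varepsilon}+\sum_{a=1}^m\mathbf 1[(\mathbf v_a)_e=0]\Big).$$

*Step 3: Few steps vanish.* Expand the product as a sum over the ordered partitions $(\mathcal B_0,\dots,\mathcal B_m)$ of $\mathcal U_\zeta$, with empty parts allowed. A uniform $\mathbf v_a\in V_a$ vanishes on $\mathcal B_a$ with probability $q^{-\operatorname{rk}_{\mathcal H_a}(\mathcal B_a)}$. This is at most $q^{-\varepsilon|\mathcal B_a|}$ by (3), because $\mathcal B_a$ is disjoint from $\mathcal K(\mathcal H_a)$. The vectors $\mathbf v_a$ are independent, so each partition contributes at most $q^{-\varepsilon|\mathcal U_\zeta|}$. Since $m+1\le t\le q^{\varepsilon/2}$, we obtain
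$$\delta^{2^m}\le\big((m+1)q^{-\varepsilon}\big)^{|\mathcal U_\zeta|}\le q^{-\varepsilon|\mathcal U_\zeta|/2}.$$

*Step 4: From probability to length.* As $\mathcal X\subseteq\mathcal R$, every $\mathcal H$-record has probability at most $q^{-\varepsilon|\mathcal U_\zeta|/2^{m+1}}$ under a uniform dataset. The base-$q$ entropy of the record is thus at least $\varepsilon|\mathcal U_\zeta|/2^{m+1}$.

The possible records form a prefix-free set. Indeed, each prefix of the view determines whether the main node obtains another symbol. The complete view determines the announcements and the number of rounds. Given these, the transcript of each link determines its own length. The expected length of the record is therefore at least its entropy.

This length is at most $\kappa$ plus the number of symbols exchanged within $\mathcal H$. Averaging over $\zeta\in[d]$ proves the lemma. ∎

### B. Proof of Theorem 4

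*The words encode the computation.* By induction on the circuit, a node of formal degree $D'$ has the word of a polynomial of degree at most $D'(k-1)\le h-1$. The first $k$ entries of this word are the values of the node on the $k$ samples of the batch. Hence all words lie in $\mathcal C$. The first $k$ entries of an output word add up to the corresponding entry of $\mathbf g$.

Two codewords of $\mathcal C$ that agree in $h$ places are equal, and at least $h$ workers are honest. This gives the following fact.

$(\ast)$ *If a received version of a word is consistent and contains the true entries of all honest workers, then it decodes to the true word.*

*Correctness.* We show by induction over the protocol that three invariants hold. Honest workers hold and send only true entries. No honest worker is deactivated. No honest worker blacklists an honest worker.

Consider a match. The honest workers have already computed their entries of the starting word and of all its ancestors. The match moves only to words with inconsistent reports. It ends either at a leaf or at a word whose parents all have consistent reports. In both cases the main node computes the true word, in the second case by $(\ast)$. The reports on this word are inconsistent, so at least one of them is wrong. The match therefore deactivates at least one worker, and only malicious ones. It follows that there are at most $s$ matches in total. By $(\ast)$, resolving a word returns its true value.

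Next, consider a step of an exchange. The honest senders transmit true entries. If an honest worker complains, its version of the word has a wrong entry that is not erased. The announcement of the true word then adds a new malicious worker to its blacklist, and no honest one. After $s$ such complaints, all malicious workers are on its blacklist. When polling ends, all words received by an honest worker are therefore consistent, and by $(\ast)$ it decodes them correctly.

Applying this to both steps shows that honest workers obtain their true entries of the refreshed words. All other gates are evaluated locally, so the invariants are preserved. Finally, the main node resolves the output words and returns $\mathbf g$.

*Storage and peer traffic.* Each worker stores $d$ symbols per batch, so $\rho=n/k$. A depth with $M'$ refresh gates gives $\lceil M'p/(kh)\rceil\le M'\lceil p/(kh)\rceil$ blocks. Each block costs at most $2n^2$ symbols, and no exchange is repeated. Summing over the depths gives the bound on $T$.

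*Main-node load.* There are four contributions.

- The output words take at most $nd$ symbols.
- There are at most $2\Delta$ polling phases, and each contains at most $n$ one-symbol declarations of consistency.
- There are at most $sn$ complaints. Each takes $O(\log(pS))$ symbols to name a word and at most $n$ symbols for the reports on it.
- There are at most $s$ matches. Rows and columns are never parents, so only the first word of a match can have more than two parents, and it then has $h$. A match descends through at most $\Delta+\lceil\log_2p\rceil$ further words and reads at most $k$ data symbols. It thus takes $O(n(h+\Delta+\log p))$ symbols.

Adding these terms gives $\kappa\le nd+O\big(sn(n+\Delta+\log(pS))\big)$. ∎
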